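\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tp}{top}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\DAI}{\mathrm{DAI}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eff}{\mathrm{eff}}

\title{\bf A Breakdown Point for Intermediate Imputation in Data Augmentation
for the Multivariate $t$ Model with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Student-$t$ regression with missing responses can be fitted by a data
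augmentation algorithm that integrates out the missing entries (DA), or by one
that imputes them in every iteration (DAI). Li, Qin and Jones showed that DAI
never converges faster than DA in $L^2$. We study how much slower it can be,
under the independence Jeffreys prior and with $\nu\ge1$ degrees of freedom.
In the location-scatter model, suppose that a limiting fraction
$\epsilon\in(0,1)$ of the cases is observed only in the same $d_0$ coordinates,
and that the other cases are complete. If $\epsilon<1/(\nu+d_0)$, imputation
reduces the Dirichlet form, and hence the spectral gap, by at most a constant
factor. This holds for all large samples and all responses that give a proper
posterior. For $\nu\ge2$, the best constant for the Dirichlet forms converges to
$1-\epsilon(\nu+d_0)$. If $\epsilon>1/(\nu+d_0)$, the ratio of the spectral gaps
can be arbitrarily small at each large sample size. The underlying lower bound
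is nonasymptotic and allows non-monotone missing structures. It extends to
regression under a leverage condition, although we do not show that it is sharp
there.
\end{abstract}

\section{Introduction}

A Gibbs sampler for incomplete data is usually easiest to build when the missing
values are imputed in every iteration. Integrating them out takes more work and
gives a faster Markov chain. This paper asks how large the gain can be when the
errors have a multivariate $t$ distribution.

For robust multivariate regression, \citet{liu96} proposed a data augmentation
(DA) algorithm whose only latent variables are the mixing weights of the errors.
He also proposed a version with an intermediate imputation step, which
\citet{lqj} call DAI. For complete data, convergence of DA and its variants has
been studied by \citet{rh10}, \citet{hjkq} and \citet{ham24,ham26}. For
incomplete data, \citet{lqj} gave conditions under which DA is geometrically
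ergodic and DAI is Harris ergodic. Using the collapsing argument of
\citet{lwk}, they also showed that the $L^2$ convergence rate of DA is no worse
than that of DAI.

This ordering says nothing about the size of the difference. For general Gibbs
samplers there is no reverse inequality, since a sampler can lack a spectral gap
even when a blocked or collapsed version has one \citep{mh26}. Gaussian
approximations relate convergence rates to the fraction of missing information
at a posterior mode \citep{sr99}, but they give no bound that is uniform in the
data. Spectral gap decomposition \citep{alv18,qin25} bounds the ratio of the two
gaps from below by the smallest gap of a sampler run with the weights held
fixed. That sampler can be arbitrarily slow here, because an incomplete case may
receive an arbitrarily large weight. We know of no earlier reverse inequality
for DA and DAI.

We prove such an inequality under the independence Jeffreys prior, with
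$\nu\ge1$ degrees of freedom. Charge $\nu+d_i$ for an incomplete case with $d_i$
observed entries, and let $K$ be the total charge. In the $d$-dimensional
location-scatter model with $n$ cases and $K<n-d-3$,
\begin{equation}\label{eq:intro}
\Gap_\DA\ \ge\ \Gap_\DAI\ \ge\
\frac{n\nu-2}{n(\nu+d)-2}\Big(1-\frac{K}{n-d-3}\Big)\Gap_\DA .
\end{equation}
The only assumption on the responses is that the posterior is proper. Ties and
outliers are allowed, and the missing structure need not be monotone. The same
comparison holds for the Dirichlet forms, so it also controls asymptotic
variances. For fixed $d$ and $\nu\ge2$, the first factor can be replaced by
$1-O(1/n)$ when $K/n$ stays away from one. A version of \eqref{eq:intro} holds
for regression under a leverage condition.

We then construct matching examples, in which all incomplete cases miss the same
$q$ coordinates and at least $d+2$ cases are complete. If $K<n-1-q$, the
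constant for the Dirichlet forms cannot exceed $1-K/(n-1-q)$. If $K>n-1-q$,
there is a sequence of responses along which the gap of DAI tends to zero while
that of DA stays away from zero. Imputation therefore has a breakdown point at
the fraction $1/(\nu+d-q)$ of incomplete cases. For bivariate $t_4$ data, this
is one case in five. Fractions of the same form occur in the breakdown theory of
$t$ estimators of scatter \citep{dt05}.

The lower bound is proved by conditioning on only part of the weights. We free
the weights of the incomplete cases, the largest weights of the complete cases,
and a common scale. Given the rest, the posterior is log-concave in suitable
coordinates, and its fraction of missing information is bounded everywhere.
Freeing the scale is the idea behind parameter expansion \citep{lw99,mvd99}. The
coordinates adapt the reduction of a location-scatter problem to a scatter
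problem in one more dimension \citep{kt91}.

Sections \ref{sec:model} and \ref{sec:alg} describe the model and the
algorithms. Section \ref{sec:main} states the results, and Section \ref{sec:num}
evaluates them in a small example. The theorems are proved in the appendices.

\section{Student-$t$ Regression with Incomplete Data}\label{sec:model}

Let $d\ge2$, $p\ge1$ and $\nu\ge1$. For $i=1,\dots,n$, let $x_i\in\mathbb R^p$
be known, and suppose that, independently over $i$,
\[
Y_i\mid W_i\sim \mathrm N_d(\beta^\top x_i,\Sigma/W_i),\qquad
W_i\sim\mathrm{Gamma}(\nu/2,\text{ rate }\nu/2).
\]
The prior density of $(\beta,\Sigma)$ is proportional to $|\Sigma|^{-(d+1)/2}$.
The \emph{location-scatter model} is the case $p=1$, $x_i=1$. Write
$\Omega=\Sigma^{-1}$ and $\theta=(\beta,\Omega)$.

Case $i$ has $d_i\ge1$ observed entries, and missingness is ignorable. Let $\cC$
be the set of the $N$ complete cases and $\cI$ the set of the $M\ge1$ incomplete
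cases. Put
\[
\nu_i=\nu+d_i,\qquad K=\sum_{i\in\cI}\nu_i .
\]
Denote the observed entries by $y$ and the missing entries by $Z$. Let
$e_i=y_i-\beta^\top x_i$, where $y_i$ is the $i$th response completed by a value
$z$ of $Z$. The posterior density of $(\theta,W,Z)$ is proportional to
\begin{equation}\label{eq:joint}
|\Omega|^{(n-d-1)/2}\prod_{i=1}^n w_i^{(\nu+d)/2-1}
\exp\{-w_i(\nu+e_i^\top\Omega e_i)/2\}.
\end{equation}
When it is integrable, all expectations refer to this distribution, and $\pi$
denotes its $\theta$-marginal.

Let $r_i=\min_z e_i^\top\Omega e_i$ be the squared Mahalanobis distance of the
observed part of case $i$. Two facts follow from \eqref{eq:joint}.
\begin{itemize}
\item[(F1)] Given $\theta$, the variables $(\nu+r_i)W_i$ are independent
$\chi^2_{\nu_i}$.
\item[(F2)] Given $(W,Z)$, the variable $Q=\sum_iW_ie_i^\top\Omega e_i$ is
$\chi^2_{nd}$.
\end{itemize}
Fact (F2) holds because, given also $\beta$, the matrix $\Omega$ is Wishart with
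$n$ degrees of freedom and scale $(\sum_iW_ie_ie_i^\top)^{-1}$.

\section{The DA and DAI Algorithms}\label{sec:alg}

Both algorithms alternate between two conditional distributions of
\eqref{eq:joint}.
\begin{enumerate}
\item \textbf{I step.} DA draws $W$ given $\theta$. DAI draws $(W,Z)$ given
$\theta$.
\item \textbf{P step.} A new $\theta$ is drawn given the output of the I step.
\end{enumerate}
The P step of DA has a direct implementation for monotone missing structures,
under rank and sample size conditions \citep[Section 3]{lqj}. For other
structures we regard DA as an idealized benchmark.

In this paper DAI imputes every missing entry. One may instead impute only
enough entries to obtain a monotone structure. Remark \ref{rem:partial} covers
these versions.

\section{Convergence Analysis}\label{sec:main}

\subsection{Preliminaries}

For a function $T$ of $(W,Z)$ and $f\in L^2(\pi)$, let
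\[
\cE_T(f)=E\var\{f(\theta)\mid T\}.
\]
This is the Dirichlet form of the data augmentation chain with latent variable
$T$. Write $\cE_\DA=\cE_W$ and $\cE_\DAI=\cE_{(W,Z)}$. The spectral gap of such a
chain is the infimum of $\cE_T(f)/\var f$ over nonconstant $f$. The chain is
reversible and positive, so its $L^2$ convergence rate is one minus its gap.
Conditioning on more variables decreases $\cE_T$. In particular
$\cE_\DAI\le\cE_\DA$, which gives the ordering in \citet[Section 4.3]{lqj}.

Fix $\nu$, the predictors and the missing structure. The \emph{worst-case
efficiency of imputation}, denoted $\eff$, is the largest $c\in[0,1]$ such that
\[
\cE_\DAI(f)\ge c\,\cE_\DA(f)
\]
for every $y$ with a proper posterior and every $f\in L^2(\pi)$. For every such
$y$, we have $\Gap_\DAI\ge\eff\cdot\Gap_\DA$. The asymptotic variance
$\sigma^2_T(f)$ of a stationary ergodic average satisfies
$\sigma^2_T(f)+\var f=2\sup_g\{2\cov(f,g)-\cE_T(g)\}$. Hence, when $\eff>0$,
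\[
\sigma^2_\DAI(f)+\var f\le\{\sigma^2_\DA(f)+\var f\}/\eff ;
\]
see also \citet[Equation (3)]{qin25}.

\subsection{Lower bounds on the efficiency of imputation}

For an integer $h$ with $1\le h<N$, define the leverage constant
\[
\lambda_h=\max\Big\{1,\ \max_{i\in\cI}\ \max_{S\subset\cC,\,|S|=h}
x_i^\top\Big(\frac1h\sum_{j\in S}x_jx_j^\top\Big)^{-1}x_i\Big\}.
\]
Set $\lambda_h=\infty$ if one of the matrices is singular.

\begin{theorem}\label{thm:lower}
Let the missing structure be arbitrary, let $n>d+2p+1$, and let $1\le h<N$.
Suppose that
\[
\rho:=\max\Big\{\frac{K+(h-1)(\nu+d)}{n-d-2p-1},\
\frac{\lambda_hK+2(h-1)(\nu+d)}{n\nu-2}\Big\}<1 .
\]
Then
\[
\eff\ \ge\ \frac{n\nu-2}{n(\nu+d)-2}\,(1-\rho).
\]
\end{theorem}

Appendix \ref{app:lower} contains the proof. In the location-scatter model,
$K<n-d-3$ implies $N>1$, so we may take $h=1$. Then $\lambda_1=1$ and
$\rho=K/(n-d-3)$, which gives \eqref{eq:intro}.

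\begin{remark}\label{rem:partial}
The Dirichlet form of a sampler that imputes only part of $Z$ lies between
$\cE_\DAI$ and $\cE_\DA$. Theorem \ref{thm:lower} therefore bounds its loss
relative to DA. It also bounds what any choice of monotone completion can gain
over imputing everything.
\end{remark}

\begin{remark}
For regression with fixed $p$, $d$ and $\nu$, take
$h=\lceil n/\{4(\nu+d)\}\rceil$. If $\lambda_h\le\lambda$ and $M\le\epsilon n$,
then $\limsup_n\rho\le1/2+\lambda\epsilon(\nu+d)$. A small enough positive
fraction of incomplete cases thus has bounded cost. The constant $\lambda_h$ is
almost surely bounded for large $n$ if the predictors are iid, bounded, and give
no mass to any proper linear subspace. Indeed, by the uniform law of large
numbers, every slab of a small fixed width around a hyperplane through the
origin eventually contains fewer than $h/2$ of them.
\end{remark}

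The next result, proved in Appendix \ref{app:sharp}, removes the first factor of
the bound in large samples.

\begin{theorem}\label{thm:sharp}
Consider the location-scatter model with $\nu\ge2$ and $n>d+3$, and fix
$\bar\rho<1$. There is a constant $C$, depending only on $(d,\nu,\bar\rho)$,
such that every missing structure with $\rho=K/(n-d-3)\le\bar\rho$ satisfies
\[
\eff\ge1-\rho-C/n .
\]
\end{theorem}

\subsection{Unfavorable responses}

A \emph{two-pattern structure} is one in which every incomplete case misses
exactly the first $q$ coordinates, where $1\le q<d$. Such a structure is
monotone. Put $d_0=d-q$. Let $y^L$ be obtained from $y$ by multiplying the last
coordinate of each incomplete case by $L$. Let $\gamma=\gamma(\theta)$ be the
coefficient of $Y_{i,d}$ in the regression of $Y_{i,1}$ on
$(x_i,Y_{i,q+1},\dots,Y_{i,d})$.

\begin{theorem}\label{thm:upper}
Consider a two-pattern structure with $N\ge p+d+1$, and suppose that any $p$ of
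the $x_i$ are linearly independent. Let $n_0=n-p-q$. For Lebesgue almost every
$y$, the posterior given $y^L$ is proper for all large $L$, and the following
hold as $L\to\infty$.
\begin{enumerate}
\item[(a)] If $K<n_0$, then $\gamma\in L^2(\pi)$ and
$\cE_\DAI(\gamma)/\cE_\DA(\gamma)\to1-K/n_0$. Hence $\eff\le1-K/n_0$.
\item[(b)] If $K>n_0$, then $\liminf\Gap_\DA>0$ and $\Gap_\DAI\to0$. Hence
$\eff=0$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:upper} contains the proof, which also explains the threshold.
When $K<n_0$, the posterior treats the displaced cases as outliers. Their
weights have order $L^{-2}$, which limits the information in their imputed
entries. When $K>n_0$, there are too many of them to discount, and their weights
have order one. The imputed entries then nearly determine $\gamma$, so DAI can
hardly move it.

\begin{remark}
In this setting, the condition for geometric ergodicity of DA in
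\citet[Section 4.2]{lqj} reads $\nu>n-p+q+2$. It forces $K>n_0$ even if only one
entry is missing. A reverse inequality that is uniform in $y$ is possible only
with heavier tails than that condition allows.
\end{remark}

\subsection{The breakdown point}

\begin{corollary}\label{cor:break}
Consider the location-scatter model with two-pattern structures. Fix $d$, $q$
and $\nu\ge1$, and let $n\to\infty$ with $M/n\to\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\epsilon<1/(\nu+d_0)$, then
\[
\frac{\nu}{\nu+d}\{1-\epsilon(\nu+d_0)\}\le\liminf\eff\le\limsup\eff
\le1-\epsilon(\nu+d_0).
\]
If also $\nu\ge2$, then $\eff\to1-\epsilon(\nu+d_0)$.
\item[(b)] If $\epsilon>1/(\nu+d_0)$, then for every large $n$ there are
responses with a proper posterior that make $\Gap_\DAI/\Gap_\DA$ arbitrarily
small.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $K/n\to\epsilon(\nu+d_0)$ and $N\to\infty$. Apply Theorem \ref{thm:lower}
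with $h=1$, Theorem \ref{thm:sharp}, and Theorem \ref{thm:upper} with $p=1$.
\end{proof}

The threshold is also nearly determined at fixed $n$. In the location-scatter
model with $N\ge d+2$, the theorems decide whether $\eff>0$ for a two-pattern
structure unless
\[
n-d-3\le M(\nu+d_0)\le n-1-q .
\]
This interval has length $d_0+2$. It leaves at most two values of $M$ undecided,
and at most one if $\nu>2$.

\section{Numerical Illustration}\label{sec:num}

The table evaluates Theorems \ref{thm:lower} and \ref{thm:upper} for the
bivariate location-scatter model with $n=50$, $\nu=4$ and $q=1$. The entries are
values of the proved bounds, rounded outward.
\begin{center}
\begin{tabular}{lccccc}
\hline
Incomplete cases $M$ & 1 & 5 & 8 & 9 & 10\\ \hline
Lower bound on $\eff$ & 0.59 & 0.29 & 0.07 & 0 & 0\\
Upper bound on $\eff$ & 0.90 & 0.48 & 0.17 & 0.07 & 0\\ \hline
\end{tabular}
\end{center}
The $t_4$ experiment of \citet[Section 5]{lqj} has the same $n$, $d$ and $q$,
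with $p=2$ and $M\in\{5,10,15\}$. There $n_0=47$ and $K\in\{25,50,75\}$. Their
simulated responses show a modest loss from imputation. By Theorem
\ref{thm:upper}, other responses make the loss arbitrarily large under the last
two structures.

\section{Conclusion}

For the $t$ location-scatter model with two missing patterns, the advantage of
DA over DAI is uniformly bounded below the fraction $1/(\nu+d_0)$ of incomplete
cases and unbounded above it. For $\nu\ge2$, we found the limiting best constant
in the comparison of Dirichlet forms. We have not determined that constant for
$1\le\nu<2$, or the best constant for the spectral gaps alone. For a general
regression design, our necessary and sufficient conditions do not match.

\appendix
\bigskip\noindent{\bf\LARGE Appendix}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The proof uses Lemmas \ref{lem:info} and \ref{lem:chi}, which appear at the end
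of this appendix. Fix $y$ with a proper posterior, and put $n_1=n-d-2p-1$ and
$n_2=n\nu-2$. Matrix norms are Frobenius norms.

\paragraph{Step 1: splitting the weights.}
Since $h<N$, there is a unique $\kappa>0$ with
$\sum_{i\in\cC}\min(w_i/\kappa,1)=h$. Define
\[
v=w/\kappa,\quad s=\nu\kappa,\quad\Psi=\kappa\Omega,\quad
J=\{i\in\cC:v_i>1\},\quad T=\big(J,(v_i)_{i\in\cC\setminus J}\big).
\]
Then $|J|\le h-1$, and $T$ is a function of $W$. We shall prove that
\begin{equation}\label{eq:two}
\cE_\DAI\ge\frac{n_2}{n_2+nd}\,\cE_{(v,Z)},\qquad
\cE_{(v,Z)}\ge(1-\rho)\,\cE_T .
\end{equation}
The theorem follows because $\cE_T\ge\cE_\DA$.

For a given $J$, the scale $\kappa=\sum_{\cC\setminus J}w_i/(h-|J|)$ is linear
in $w$. Thus $dw\propto\kappa^{n-1}d\kappa\,dv$, where $dv$ is Lebesgue measure
on the hyperplane $\sum_{\cC\setminus J}v_i=h-|J|$. Also
$d\Omega=\kappa^{-d(d+1)/2}d\Psi$. By \eqref{eq:joint}, the density of
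$(s,\beta,\Psi,v,z)$ is proportional to
\begin{equation}\label{eq:scaled}
s^{n_2/2}|\Psi|^{(n-d-1)/2}\prod_{i=1}^n v_i^{(\nu+d)/2-1}
\exp\{-v_i(s+e_i^\top\Psi e_i)/2\}.
\end{equation}
Given $T$, the remaining weights range freely over $v_i>1$ for $i\in J$ and
$v_i>0$ for $i\in\cI$.

\paragraph{Step 2: the common scale.}
Condition on $(v,Z)$. The density of $(s,\theta)$ is proportional to
$|\Omega|^{(n-d-1)/2}e^{-U/2}$, where
\[
U=-(n_2+nd)\log s+s\sum_iv_i(1+e_i^\top\Omega e_i/\nu).
\]
Given $s$, this is an exponential family, so we may differentiate under the
integral. We have $\partial_s^2U=(n_2+nd)/s^2$. By (F2),
$\var(\partial_sU\mid s)=\var(Q/s\mid s)=2nd/s^2$. Lemma \ref{lem:info} bounds
the squared maximal correlation of $s$ and $\theta$ by $nd/(n_2+nd)$. Averaging
over $(v,Z)$ gives the first inequality in \eqref{eq:two}.

\paragraph{Step 3: convex coordinates.}
From now on, condition on $T$. Let $H=\cI\cup J$. Put $\bar v_i=\min(v_i,1)$ for
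$i\in\cC$ and $\bar v_i=0$ for $i\in\cI$, and let
\[
A=\frac1h\sum_i\bar v_ix_ix_i^\top .
\]
The vector $\bar v$ has entries in $[0,1]$ that sum to $h$. It is therefore a
convex combination of indicators of $h$-subsets of $\cC$. Hence $A\succ0$, and
$x_ix_i^\top\preceq\lambda_hA$ for $i\in\cI$.

We apply Lemma \ref{lem:info} to $\chi=((v_i)_{i\in H},z)$ and
$\xi=(\Psi,\eta,\omega)$, where
\[
\eta=\beta\Psi,\qquad\omega=s+\tr(A\beta\Psi\beta^\top).
\]
The range of $\xi$ is $\{\Psi\succ0,\ \omega>\tr(A\eta\Psi^{-1}\eta^\top)\}$.
This set is open, and it is convex by \eqref{eq:second} below. The change of
variables contributes the factor $|\Psi|^{-p}$. Absorbing the powers of $v_i$
into the reference measure, we obtain a density proportional to $e^{-U/2}$,
where now
\[
U=-n_2\log s-n_1\log|\Psi|+\sum_iv_i(s+e_i^\top\Psi e_i).
\]
Let $z_i$ be the missing part of case $i$. For $\xi$ in a compact set, the $i$th
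summand is at least a positive multiple of $v_i(1+|z_i|^2)$. Its first two
derivatives are at most a multiple of the same quantity. Since
$\int(1+|z_i|^2)^{-(\nu+d)/2}dz_i<\infty$, the domination condition of the lemma
holds.

Let dots denote derivatives along a straight line in $\xi$. Then
$\dot\beta\Psi=\dot\eta-\beta\dot\Psi$. For symmetric $B$, the first derivative
of $\tr(B\beta\Psi\beta^\top)=\tr(B\eta\Psi^{-1}\eta^\top)$ is
$2\tr(B\dot\eta\beta^\top)-\tr(B\beta\dot\Psi\beta^\top)$. Its second derivative
is therefore
\begin{equation}\label{eq:second}
2\tr(B\dot\beta\Psi\dot\beta^\top).
\end{equation}
Define
\[
\delta=\dot s/s,\quad\Delta=\Psi^{-1/2}\dot\Psi\Psi^{-1/2},\quad
\Gamma=\dot\beta\Psi^{1/2}/\sqrt s,\quad
t=\tr(\Gamma^\top A\Gamma),\quad t_i=|\Gamma^\top x_i|^2 .
\]
By \eqref{eq:second}, $\ddot s=-2st$. The function $e_i^\top\Psi e_i$ differs
from $x_i^\top\beta\Psi\beta^\top x_i$ by a linear function of $\xi$, so its
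second derivative is $2st_i$. The choice of $A$ gives
$\sum_i\bar v_i(t_i-t)=0$. Consequently
\begin{equation}\label{eq:com}
E(\ddot U\mid\xi)=n_2(\delta^2+2t)+n_1\|\Delta\|^2+2\sum_{i\in H}\mu_i(t_i-t),
\qquad\mu_i=sE(v_i-\bar v_i\mid\xi)\ge0 .
\end{equation}

\paragraph{Step 4: the missing information.}
The derivative of $v_i(s+e_i^\top\Psi e_i)$ is $\zeta_i^\top B_i\zeta_i$, where
\[
\zeta_i=\sqrt{v_i}\begin{pmatrix}\sqrt s\\ \Psi^{1/2}e_i\end{pmatrix},\qquad
B_i=\begin{pmatrix}\delta&-x_i^\top\Gamma\\-\Gamma^\top x_i&\Delta\end{pmatrix}.
\]
Given $\xi$, the vectors $\zeta_i$, $i\in H$, are independent, and the others
are constant. We claim that
\begin{equation}\label{eq:row}
\mu_i\le\nu_i,\qquad
\var(\zeta_i^\top B_i\zeta_i\mid\xi)\le2\nu_i\|B_i\|^2\qquad(i\in H).
\end{equation}

Let $i\in\cI$. As $z_i$ varies, $\zeta_i/\sqrt{v_i}$ ranges over an affine space
$\sqrt b\,c+\mathcal S$. Here $\mathcal S$ is a subspace of dimension $d-d_i$,
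$c$ is a unit vector orthogonal to $\mathcal S$, and $b\ge s$. By
\eqref{eq:scaled}, $\zeta_i=\sqrt X\,c+G$, where $X=bv_i\sim\chi^2_{\nu_i}$ and
$G$ is an independent standard normal vector in $\mathcal S$. Thus
$\mu_i=s\nu_i/b\le\nu_i$. Let $P$ be the orthogonal projection onto
$\mathcal S$. The terms $Xc^\top B_ic$, $2\sqrt X\,c^\top B_iG$ and
$G^\top B_iG$ are uncorrelated, so the variance of their sum is
\[
2\nu_i(c^\top B_ic)^2+4\nu_i|PB_ic|^2+2\|PB_iP\|^2\le2\nu_i\|B_i\|^2 .
\]
For $i\in J$, the same representation holds with $\mathcal S=\{0\}$, except that
$X$ is conditioned to exceed $b$. In this case $\mu_i=(s/b)E(X-b)$, and Lemma
\ref{lem:chi} gives \eqref{eq:row}.

Summing \eqref{eq:row} over $H$ yields
\begin{equation}\label{eq:mis}
\var(\dot U\mid\xi)\le2\sum_{i\in H}\nu_i(\delta^2+\|\Delta\|^2+2t_i).
\end{equation}

\paragraph{Step 5: comparison.}
By the definition of $\rho$, we have $\sum_H\nu_i\le\rho\min(n_1,n_2)$. Hence
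\eqref{eq:com} is at least $n_2\delta^2+n_1\|\Delta\|^2+2(1-\rho)n_2t$, which is
positive in every nonzero direction.

For $i\in\cI$, we have $\max(t_i,t)\le\lambda_ht$. Moreover,
$\sum_J\max(t_i,t)\le2(h-1)t$. This is clear if no $t_i$ with $i\in J$ exceeds
$t$. Otherwise the sum is at most $ht+(|J|-1)t$, because
$\sum_Jt_i\le\sum_i\bar v_it_i=ht$. Therefore
\[
\sum_{i\in H}\{\nu_it_i+\rho\mu_i(t-t_i)\}\le\sum_{i\in H}\nu_i\max(t_i,t)
\le\{\lambda_hK+2(h-1)(\nu+d)\}t\le\rho n_2t .
\]
Comparing \eqref{eq:com} with \eqref{eq:mis} now gives
$\var(\dot U\mid\xi)\le2\rho E(\ddot U\mid\xi)$. Since $\theta$ is a function of
$\xi$, Lemma \ref{lem:info} and averaging over $T$ prove the second inequality
in \eqref{eq:two}. \qed

\medskip
The first lemma combines the information identity of \citet{louis} with the
Cram\'er--Rao and Brascamp--Lieb inequalities. \citet{ap26} develop the use of a
Cram\'er--Rao bound to pass from a Poincar\'e inequality to a Markov chain. The
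lemma is a version of that argument with a position-dependent metric.

\begin{lemma}\label{lem:info}
Let $(\xi,\chi)$ have a probability density proportional to $e^{-U/2}$ with
respect to the product of Lebesgue measure on an open convex set and a
$\sigma$-finite measure. Suppose that $U$ is twice continuously differentiable
in $\xi$. Suppose that $e^{-U/2}$ and its first two $\xi$-derivatives are
dominated, locally in $\xi$, by integrable functions of $\chi$. Let
$0<\rho<1$, and assume that at every $\xi$ and in every nonzero direction
\[
E(\ddot U\mid\xi)>0,\qquad\var(\dot U\mid\xi)\le2\rho E(\ddot U\mid\xi).
\]
Then the squared maximal correlation of $\xi$ and $\chi$ is at most $\rho$.
Equivalently, $E\var\{f(\xi)\mid\chi\}\ge(1-\rho)\var f(\xi)$ for all square
integrable $f$, and likewise with $\xi$ and $\chi$ interchanged.
\end{lemma}

\begin{proof}
Let $e^{-V}$ be the density of $\xi$. Then
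$\ddot V=\frac12E(\ddot U\mid\xi)-\frac14\var(\dot U\mid\xi)$. Thus $\ddot V>0$
and $\frac14\var(\dot U\mid\xi)\le\rho\ddot V/(1-\rho)$. For bounded $F(\chi)$,
let $g(\xi)=E(F\mid\xi)$. Since $\dot g=-\frac12\cov(F,\dot U\mid\xi)$, the
Cauchy--Schwarz inequality, optimized over directions, gives
\[
\nabla g^\top(\nabla^2V)^{-1}\nabla g\le\frac{\rho}{1-\rho}\var(F\mid\xi).
\]
For a density $e^{-V}$ on an open convex set with $\nabla^2V\succ0$, the
Brascamp--Lieb inequality states that
$\var g\le E\{\nabla g^\top(\nabla^2V)^{-1}\nabla g\}$ \citep{bl76,bl00}. Hence
$(1-\rho)\var g\le\rho(\var F-\var g)$, that is, $\var g\le\rho\var F$. Bounded
functions are dense in $L^2$, and the two conditional expectation operators are
adjoint. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $X$ be a $\chi^2_k$ variable conditioned to exceed $b>0$, where $k\ge2$.
Then $E(X-b)\le k$ and $\var X\le2k$.
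\end{lemma}

\begin{proof}
The density of $X-b$ is proportional to $(b+x)^{k/2-1}e^{-x/2}$. Its ratio to
the $\chi^2_2$ density is nondecreasing, and its ratio to the $\chi^2_k$ density
is nonincreasing. Thus $2\le E(X-b)\le k$. Integration by parts gives
$E\{(X-k)(X-b)\}=2EX$. Since $EX\ge k$, it follows that
$\var X=2k-(EX-k)\{E(X-b)-2\}\le2k$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Use the notation of Appendix \ref{app:lower} with $h=1$. Then $J$ is empty,
$s=\nu\sum_\cC W_i$, and $(T,s)$ is equivalent to $W_\cC=(W_i)_{i\in\cC}$. Also
$n_1=n-d-3$ and $\rho=K/n_1$. Constants $C$ depend only on $(d,\nu,\bar\rho)$.

It suffices to consider bounded $f$. Put
\[
\cE=\cE_\DAI(f),\qquad f_0=f-E(f\mid T),\qquad F=E(f_0\mid W,Z).
\]
By \eqref{eq:two} and the law of total variance,
\begin{equation}\label{eq:start}
EF^2\le Ef_0^2\le C\cE,\qquad
\cE_\DA(f)\le\cE_{W_\cC}(f)=\cE+E\var(F\mid W_\cC).
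\end{equation}

First condition on a value of $W_\cC$ with $s\ge n_1$. Repeat Steps 3 and 4 with
$s$ held fixed and $\xi=(\Psi,\eta)$. Here $t_i=t$ and $\sum_iv_i\ge1$, so
\[
E(\ddot U\mid\xi)\ge n_1\|\Delta\|^2+2st,\qquad
\var(\dot U\mid\xi)\le2K(\|\Delta\|^2+2t).
\]
Lemma \ref{lem:info} applies and gives
\[
\var(F\mid W_\cC)\le\frac{\rho}{1-\rho}E\{\var(f\mid W,Z)\mid W_\cC\}.
\]
Substituting in \eqref{eq:start}, we obtain
\begin{equation}\label{eq:split}
\cE_\DA(f)\le\frac{\cE}{1-\rho}+E(F^2;\,s<n_1).
\end{equation}

Let $\alpha=(1-\bar\rho)/2$ and $S=\nu\sum_{i=1}^nW_i$. Since $\nu\ge2$ and
$n_1<n$, the event $\{s<n_1\}$ is contained in the union of
\[
\mathcal B_1=\Big\{\nu\sum_{i\in\cI}W_i>(\bar\rho+\alpha)n\Big\}
\quad\text{and}\quad\mathcal B_2=\{S<n\nu-\alpha n\}.
\]
By (F1), given $(\theta,W_\cC)$, the variable $\nu\sum_\cI W_i$ is bounded by a
$\chi^2_K$ variable, and $K\le\bar\rho n$. Chebyshev's inequality gives
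$P(\mathcal B_1\mid\theta,W_\cC)\le C/n$. Since $f_0$ is a function of
$(\theta,W_\cC)$, Jensen's inequality and \eqref{eq:start} give
\[
E(F^2;\mathcal B_1)\le E(f_0^2;\mathcal B_1)\le C\cE/n .
\]

By \eqref{eq:scaled}, $S=s\sum_iv_i$ is $\chi^2_{n\nu}$ given $(v,Z)$. For fixed
$(v,Z)$, regard $F$ as a function of $S$. The exponential family in Step 2 shows
that $SF'=-\frac12\cov(f,Q\mid W,Z)$. By (F2), $SF'$ is bounded and
$E(SF')^2\le nd\,\cE/2$. Apply the identity $E\{(S-n\nu)g(S)\}=2E\{Sg'(S)\}$ to
$g=(S-n\nu)F^2$, and average over $(v,Z)$. Writing $R=\|(S-n\nu)F\|_2$, we get
\[
R^2=2E(SF^2)+4E\{(S-n\nu)F\,SF'\}
\le2n\nu\|F\|_2^2+R\,(2\|F\|_2+4\|SF'\|_2).
\]
Hence $R^2\le Cn\cE$, and $E(F^2;\mathcal B_2)\le R^2/(\alpha n)^2\le C\cE/n$.

Now \eqref{eq:split} gives $\cE_\DA(f)\le\{(1-\rho)^{-1}+C/n\}\cE$, which
implies the theorem. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

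Throughout, $L$ is large, $\ell=2\log L$ and $m=p+d_0$. Positive constants $c$
and $C$ may depend on $\nu$, the predictors and $y$, but not on $L$ or on the
weights.

\paragraph{The distribution of the weights.}
Define the following determinants of Gram matrices, formed from $y^L$ with
weights $w_i$.
\begin{center}
\begin{tabular}{lcc}
\hline
Columns & All cases & Complete cases\\ \hline
Predictors & $D_0$ & \\
Predictors and responses $q+1,\dots,d-1$ & $D_-'$ & $D_-$\\
Predictors and responses $q+1,\dots,d$ & $D_1$ & $D_2$\\
Predictors and responses $1,q+1,\dots,d$ & & $D_+$\\
Predictors and all responses & & $D_3$\\ \hline
\end{tabular}
\end{center}

Given $W$, the model factors into two regressions. The first regresses the last
$d_0$ responses on the predictors, uses all cases, and has scatter matrix
$\Sigma_1$. The second regresses the first $q$ responses on the predictors and
the last $d_0$ responses, uses the complete cases, and has scatter matrix
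$\Sigma_2$. In these parameters the prior density is
$|\Sigma_1|^{q-(d+1)/2}|\Sigma_2|^{-(d+1)/2}$. Integrating out the coefficients
gives the factor $D_0^{-d_0/2}D_2^{-q/2}$ and leaves two inverse Wishart
kernels. They have $n_0$ and $N-p$ degrees of freedom, and their scale matrices
have determinants $D_1/D_0$ and $D_3/D_2$. Thus $u=(\log w_i)_{i=1}^n$ has
density proportional to $e^{-V_L/2}$, where
\begin{equation}\label{eq:VL}
\begin{aligned}
V_L(u)={}&\sum_i(\nu e^{u_i}-\nu_iu_i)-(n_0-d_0)\log D_0+n_0\log(D_1/L^2)\\
&-(N-p-q)\log D_2+(N-p)\log D_3 .
\end{aligned}
\end{equation}

By the Cauchy--Binet formula, each determinant has the form
$\sum_Sc_S\prod_{i\in S}w_i$, where the $c_S$ are squared minors. Only $D_1$
depends on $L$. Its terms with $S\subset\cC$ sum to $D_2$. Each of its other
minors is affine in $L$, with slope $\sum_{i\in S\cap\cI}\pm y_{i,d}\,c_i'$,
where $c_i'$ is the minor of $D_-'$ on the rows $S\setminus\{i\}$. Any $p$
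predictors are linearly independent, so these slopes and all the minors that do
not involve $L$ are nonzero polynomials in $y$. Fix a $y$ at which none of them
vanishes and $y_{i,d}\ne0$ for all $i$. This excludes a null set.

Let $b_1\ge\dots\ge b_N$ be the ordered values of $u_i$, $i\in\cC$. Let $1_\cI$
be the indicator vector of $\cI$, and put
\[
\tau=\Big(b_m-\max_{i\in\cI}u_i\Big)_+,\qquad
\Lambda(u)=K\tau+\nu\|u+\tau1_\cI\|_1 .
\]
Lemma \ref{lem:tail}, proved below, shows that
\begin{equation}\label{eq:tail}
V_L(u)\ge\Lambda(u)-n_0\min(\tau,\ell)-C,\qquad
u^\top\nabla V_L(u)\ge\Lambda(u)-n_0\tau-C .
\end{equation}
Since $\Lambda(u)\ge\nu\|u\|_1$, the first bound proves posterior propriety.

\paragraph{Part (a).}
Put $\tilde u=u+\ell1_\cI$ and $\tilde w_i=e^{\tilde u_i}$. Since $0<K<n_0$,
\[
K\tau-n_0\min(\tau,\ell)\ge(K-n_0)\ell+c|\tau-\ell| .
\]
By \eqref{eq:tail}, $V_L(u)-(K-n_0)\ell\ge c\|\tilde u\|_1-C$. For fixed
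$\tilde u$, the Cauchy--Binet expansions show that $D_0$ tends to a positive
function of $w_\cC$, that $D_-'\to D_-$, and that
\[
D_1\to D_2(1+R),\qquad R=\frac{D_-}{D_2}\sum_{i\in\cI}y_{i,d}^2\tilde w_i .
\]
Thus $V_L(u)-(K-n_0)\ell$ has a finite pointwise limit. By dominated
convergence, the law of $\tilde w$ converges in total variation. Its limiting
density is a function of $w_\cC$ times
$(1+R)^{-n_0/2}\prod_\cI\tilde w_i^{\nu_i/2-1}$. In the limit, given $w_\cC$,
the variable $R$ therefore has density proportional to
$R^{K/2-1}(1+R)^{-n_0/2}$. Hence $1/(1+R)$ is independent of $w_\cC$ and has a
beta distribution with mean $1-K/n_0$.

Let $\sigma^2$ be the first diagonal entry of $\Sigma_2$. Given $(W,\Sigma_2)$,
the coefficient $\gamma$ is normal with variance $\sigma^2D_-/D_2$. Given also
$Z$, it is normal with variance $\sigma^2D_-'/D_1$. In both cases its mean is a
weighted least squares estimate that does not involve $\Sigma_2$. Therefore
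\begin{equation}\label{eq:forms}
\cE_\DA(\gamma)=E\phi,\qquad
\cE_\DAI(\gamma)=E\Big(\phi\,\frac{D_-'D_2}{D_-D_1}\Big),
\end{equation}
where
\[
\phi=E(\sigma^2\mid W)\frac{D_-}{D_2}=\frac{D_+D_-}{(N-p-q-1)D_2^2}.
\]
The positive function $\phi$ depends only on $w_\cC$, and
$\phi\le Ce^{b_{m+1}-b_m}\le C$. The mean $E(\gamma\mid W)$ is bounded as well.
Indeed, by Cramer's rule and Cauchy--Binet, it is a convex combination of the
coefficients of the exact fits to $m$ complete cases. Thus $\gamma\in L^2(\pi)$.

The ratio of determinants in \eqref{eq:forms} is at most one, since adding cases
increases a Gram matrix. For fixed $\tilde u$ it tends to $1/(1+R)$. Taking
limits in \eqref{eq:forms} proves (a).

\paragraph{Part (b): the DA chain.}
Since $K>n_0$, \eqref{eq:tail} gives
\begin{equation}\label{eq:coercive}
V_L(u)\ge c|u|-C,\qquad u^\top\nabla V_L(u)\ge c|u|-C .
\end{equation}
Let $\mathcal Lg=\sum_i\partial_i^2g-\frac12\nabla V_L^\top\nabla g$. We use the
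following result of \citet[Theorem 1.4]{bbcg}. Suppose that a smooth $g\ge1$
satisfies $\mathcal Lg\le-c_1g+c_21_B$ for a ball $B$ and constants $c_1>0$,
$c_2\ge0$. Then the law of $u$ has Poincar\'e constant at most
$(1+c_2C_B)/c_1$, where $C_B$ is the Poincar\'e constant of its restriction to
$B$.

By \eqref{eq:coercive}, the function $g=\exp\{(c/4)\sqrt{1+|u|^2}\}$ satisfies
this condition with $c_1$, $c_2$ and $B$ independent of $L$. Moreover, $V_L$ is
bounded on $B$ uniformly in $L$, so $C_B$ is bounded. Hence
$\var F\le C\,E|\nabla F|^2$ for smooth bounded $F(u)$.

Take a bounded $f(\theta)$ and let $F(u)=E(f\mid W=e^u)$. Then
$\partial_iF=-\frac12\cov(f,W_ir_i\mid W)$. Since $r_i\ge0$ and
$\sum_iW_ir_i\le Q$, fact (F2) gives
\[
|\nabla F|^2\le\tfrac14nd(nd+2)\var(f\mid W).
\]
Therefore $\var f=\var F+\cE_\DA(f)\le C\cE_\DA(f)$, and $\Gap_\DA\ge1/C$.

\paragraph{Part (b): the DAI chain.}
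The function $V_L$ converges pointwise. By \eqref{eq:coercive}, the law of $W$
converges in total variation. Given $W$, the law of the parameters of the second
regression does not depend on $L$. Their joint law with $W$ thus converges in
total variation too. In particular, $\var(\arctan\gamma)$ has a positive limit.

Fix $i\in\cI$. Given $(\theta,W)$, the missing entry $Z_{i,1}$ is normal with
variance $\sigma^2/W_i$. Its mean is $\gamma Ly_{i,d}$ plus a fixed linear
combination of the other coefficients of the second regression. By tightness,
$\hat\gamma=Z_{i,1}/(Ly_{i,d})$ satisfies $\hat\gamma-\gamma\to0$ in
probability. Consequently
\[
\cE_\DAI(\arctan\gamma)\le E(\arctan\gamma-\arctan\hat\gamma)^2\to0,
\]
and $\Gap_\DAI\to0$. \qed

\begin{lemma}\label{lem:tail}
The bounds \eqref{eq:tail} hold for all $u\in\mathbb R^n$ and all large $L$.
\end{lemma}

\begin{proof}
Write $u(S)=\sum_{i\in S}u_i$, and let $\tp_j$ denote the sum of the $j$ largest
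coordinates of a vector. Consider $D=\sum_Sc_Se^{u(S)}$ with $0\le c_S\le C$.
The quantity $u^\top\nabla\log D$ is an average of the $u(S)$ with weights
$c_Se^{u(S)}/D$. Both $\log D$ and $u^\top\nabla\log D$ are thus at most
$\max_Su(S)+C$. If $c_{S_0}\ge c$, both are at least $u(S_0)-C$. For the second
quantity, this holds because the weight of $S$ is at most $Ce^{u(S)-u(S_0)}$ and
$xe^{-x}\le1$.

For $D_0$, $D_2$ and $D_3$, both quantities are therefore within $C$ of
$\tp_p(u)$, $\tp_m(u_\cC)$ and $\tp_{m+q}(u_\cC)$, respectively. In $D_1/L^2$,
all coefficients lie in $[cL^{-2},C]$, and those of the sets that meet $\cI$ are
at least $c$. The largest value of $u(S)$ among these sets is $\tp_m(u)-\tau$.
Hence
\[
\log(D_1/L^2)\ge\tp_m(u)-\min(\tau,\ell)-C,\qquad
u^\top\nabla\log D_1\ge\tp_m(u)-\tau-C .
\]
In view of \eqref{eq:VL} and the inequality $xe^x\ge e^x-1$, it remains to show
that
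\begin{equation}\label{eq:goal}
\nu\sum_i(e^{u_i}-u_i)+\Phi\ge\Lambda(u)-C,
\end{equation}
where
\[
\begin{aligned}
\Phi={}&-\sum_id_iu_i-(n_0-d_0)\tp_p(u)+n_0\tp_m(u)\\
&-(N-p-q)\tp_m(u_\cC)+(N-p)\tp_{m+q}(u_\cC).
\end{aligned}
\]

Let $a_1\ge\dots\ge a_n$ be the ordered coordinates of $u$. Let $\bar a$ be the
mean of $a_{p+1},\dots,a_m$, and let $\bar b$ be the mean of
$b_{m+1},\dots,b_{m+q}$. Since $\sum_id_iu_i=d_0\sum_ja_j+q\sum_jb_j$,
collecting terms gives
\[
\Phi=d_0\Big\{\sum_{j>m}(\bar a-a_j)-\sum_{j=m+1}^{m+q}(\bar a-b_j)\Big\}
+q\sum_{j>m+q}(\bar b-b_j).
\]
The last sum is nonnegative. So is the expression in braces, because
$b_j\ge a_{j+M}$ for all $j$ and $\bar a\ge a_j$ for $j>m$. If $\tau>0$, the
values $a_j$ with $j>m$ are exactly $b_{m+1},\dots,b_N$ together with the $u_i$,
$i\in\cI$. The expression in braces is then at least
$\sum_\cI(\bar a-u_i)\ge M\tau$. Thus $\Phi\ge Md_0\tau$ in all cases.

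Finally, $u'=u+\tau1_\cI$ has the same largest coordinate as $u$, so
\[
\sum_i(e^{u_i}-u_i)\ge M\tau+\sum_i(e^{u_i'}/n-u_i')\ge M\tau+\|u'\|_1-C .
\]
Since $K=M(\nu+d_0)$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
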